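# Minimax-Optimal Differentially Private Distributed Resource Allocation over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $N$ agents can share $m$ resources over a directed network when their entire communication must be $\epsilon$-differentially private. Costs are $\mu$-strongly convex, and adjacent costs have gradients within $\delta$ of each other. In this model, Huo et al. obtained a finite privacy loss and convergence to a neighborhood of the optimum. Their error bound does not vanish with $\delta/\epsilon$, and their allocation may violate the supply-demand balance. Let $\rho=\delta/(\mu\epsilon)$. For fixed $m$ and $\epsilon\le m/4$, we prove that the minimax mean-square error has order $\min\{\kappa,\sqrt N\}\rho^2$, where $\kappa$ is the condition number. In particular, it has order $\sqrt N\rho^2$ with arbitrary local constraints and no smoothness assumption. Exact balance is also achievable, and it raises the minimax error to order $N\rho^2$. The bounds do not depend on the graph or on the initial error. For $\kappa\le\sqrt N$ they are sharp in $m$ as well.

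## 1 Introduction

In distributed resource allocation (DRA), a group of agents must meet a common demand at minimum total cost. Economic dispatch in power systems is the standard example. Most algorithms adjust a price until the agents' responses clear the market. For unbalanced directed networks, Zhang et al. (2020) did this by tracking the dual gradient. The messages of such algorithms reveal marginal costs, which has led to the use of differential privacy (DP) (Dwork, 2006).

For distributed optimization without a coupling constraint, DP has been obtained by perturbing messages (Huang et al., 2015; Maithripala et al., 2026) or objectives (Nozari et al., 2018). For DRA, Han et al. (2017) perturbed the signals of a coordinator. Ding et al. (2021) and Wu et al. (2022) treated smooth costs on undirected graphs, with adjacent costs that are translates of each other. The upper bound of Wu et al. is quadratic in the condition number, and their lower bound concerns only their own algorithm. Wang and Nedić (2024) obtained exact convergence when adjacent costs agree near the optimum. Joint DP has also been studied (Hsu et al., 2016), including minimax bounds (Chen and Chua, 2024), but there a trusted curator sees the data.

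The closest work is that of Huo et al. (2025). Their algorithm, DP-DGT, runs on directed graphs, needs only strong convexity, and protects any change of a cost gradient by at most $\delta$. Their main result combines a finite privacy loss with a mean-square error of the form $O(1+\cdots)$, in which the first term contains the initial dual gap. They leave open how to remove the violation of the coupling constraint and how to handle the trade-off between accuracy and privacy.

We address both questions with the same cost assumptions, graphs, adjacency and adversary. Table 1 gives a comparison.

**Table 1.** Private DRA algorithms. Here $\rho=\delta/(\mu\epsilon)$ and $m$ is fixed.

| Work | Topology | Adjacency | Mean-square error | Exact balance | Lower bound for all algorithms |
|---|---|---|---|---|---|
| Wu et al. (2022) | Undirected | Translation | $\kappa^2\times$ noise variance | No | No |
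| Huo et al. (2025) | Directed | Gradient distance | $O(1+\cdots)$ | No | No |
| This work, $\mathcal R_1$ | Directed | Gradient distance | $O(\min\{\kappa,\sqrt N\}\rho^2)$ | No | Matching |
| This work, $\mathcal R_2$ | Directed | Gradient distance | $O(N\rho^2)$ | Yes | Matching |

The contributions are the following.

1) We construct an $\epsilon$-DP algorithm with mean-square error $O(\min\{\kappa,\sqrt N\}\rho^2)$ and mean-square supply-demand mismatch $O(N\rho^2)$. A variant satisfies every constraint exactly and has error $O(N\rho^2)$ (**Theorem 4**). No prior bound on the solution is needed.

2) For $\epsilon\le m/4$, we prove matching lower bounds for all algorithms, including those that communicate forever (**Theorem 5**). This determines the attainable pairs of error and mismatch, up to factors depending only on $m$ (**Corollary 1**).

3) For $\kappa\le\sqrt N$, the minimax error is $m^2\kappa\rho^2$ up to absolute constants. With exact balance it is $m^2N\rho^2$.

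Section 2 states the problem and Section 3 describes the algorithms. Sections 4 and 5 analyze convergence and privacy. Section 6 proves the lower bounds, and Section 7 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, also for stacked vectors. $\mathbb B$ is the closed unit ball of $\mathbb R^m$, and $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis. The letter $C$ denotes absolute constants that may change from line to line. For a random vector, $\operatorname{Var}$ is the trace of its covariance.

*Graph Theory:* Messages travel along the edges of two directed graphs $\mathcal G_{\mathbf R}$ and $\mathcal G_{\mathbf C}$ on $\{1,\dots,N\}$, where $N\ge2$. Reversing the edges of $\mathcal G_{\mathbf C}$ gives $\mathcal G_{\mathbf C^T}$.

## 2 Preliminaries and Problem Statement

### 2.1 Resource Allocations over Networks

Agent $i$ has a cost $F_i:\mathbb R^m\to\mathbb R$, a closed convex set $\mathcal W_i$ and a demand $d_i$. With $\mathcal W=\prod_i\mathcal W_i$ and $d=\sum_i d_i$, the problem is

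$$\min_{\mathbf w\in\mathcal W}\ F(\mathbf w)=\sum_{i=1}^NF_i(w_i)\quad\text{subject to}\quad\sum_{i=1}^Nw_i=d.\tag{1}$$

**Assumption 1.** Each $F_i$ is differentiable and $\mu$-strongly convex. Some point of the relative interior of $\mathcal W$ satisfies $\sum_iw_i=d$.

Let $\mathbf w^*$ be the solution. We write $\mathcal P_\infty$ for the class of all problems satisfying Assumption 1, which is the class of Huo et al. For $1\le\kappa<\infty$, the subclass $\mathcal P_\kappa$ consists of the problems in which every $\mathcal W_i=\mathbb R^m$ and every $\nabla F_i$ is $\kappa\mu$-Lipschitz.

### 2.2 Dual Problem

For a price $x\in\mathbb R^m$, let

$$f_i(x)=\max_{w\in\mathcal W_i}\{x^T(w-d_i)-F_i(w)\},\qquad f=\sum_if_i.$$

Call the maximizer $w_i(x)$, and let $\mathbf w(x)$ be the stack of these responses.

We use the following standard facts. The function $f_i$ is convex with gradient $w_i(x)-d_i$, and

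$$\mu\|w_i(y)-w_i(x)\|^2\le(y-x)^T(w_i(y)-w_i(x)).\tag{2}$$

In particular, $w_i$ is $1/\mu$-Lipschitz. On $\mathcal P_\kappa$ with $\kappa<\infty$, $f$ is $N/(\kappa\mu)$-strongly convex. Under Assumption 1, $f$ has a minimizer $x^*$, and $f(x^*)=-F(\mathbf w^*)$.

The dual gap $G(x)=f(x)-f(x^*)$ satisfies

$$\frac\mu2\|\mathbf w(x)-\mathbf w^*\|^2\le G(x)\le\frac N{2\mu}\|x-x^*\|^2.\tag{3}$$

The first inequality follows from strong convexity of the Lagrangian and the second from smoothness of $f$. Consequently,

$$\|\mathbf w(y)-\mathbf w(x)\|^2\le4\big(G(x)+G(y)\big)/\mu.\tag{4}$$

### 2.3 Communication Networks and Information Flows

**Assumption 2.** $\mathcal G_{\mathbf R}$ and $\mathcal G_{\mathbf C^T}$ have spanning trees with a common root.

Assumptions 1 and 2 hold throughout. When agents *release* values, these are pushed to the root along $\mathcal G_{\mathbf C}$ and summed on the way. The agents then pull the updated state from the root along $\mathcal G_{\mathbf R}$. One such *exchange* takes at most $2(N-1)$ rounds. The root need not be trusted, since the eavesdropper sees everything it receives.

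### 2.4 Differential Privacy

In an *algorithm*, the agents hold independent random seeds. Each message is a measurable function of its sender's cost and seed and of the earlier messages. The eavesdropper observes the sequence $\mathcal O$ of all messages, which may be infinite. The decision $\hat w_i$ is a measurable function of agent $i$'s cost and seed and of $\mathcal O$, and it need not be transmitted. All these functions may also depend on the unprotected data, namely the parameters, the graphs, the sets $\mathcal W_j$ and the demands $d_j$.

**Definition 1.** Two problems are *$\delta$-adjacent* if they differ only in the cost of one agent $i$, and $\sup_{w\in\mathcal W_i}\|\nabla F_i(w)-\nabla F_i'(w)\|\le\delta$.

**Definition 2.** An algorithm is *$\epsilon$-DP* if $\mathbb P[\mathcal O\in\mathcal A]\le e^\epsilon\,\mathbb P'[\mathcal O\in\mathcal A]$ for every measurable set $\mathcal A$, whenever $\mathbb P$ and $\mathbb P'$ correspond to $\delta$-adjacent problems.

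### 2.5 Problem Formulation

Fix $\kappa\in[1,\infty]$ and put

$$K=\min\{\kappa,\sqrt N\},\qquad\rho=\frac\delta{\mu\epsilon}.$$

The worst-case error and mismatch of an algorithm $\mathcal R$ are

$$\mathrm{Err}(\mathcal R)=\sup_{\mathcal P_\kappa}\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2,\qquad\mathrm{Mis}(\mathcal R)=\sup_{\mathcal P_\kappa}\mathbb E\Big\|\sum_i\hat w_i-d\Big\|^2.$$

We ask which pairs $(\mathrm{Err},\mathrm{Mis})$ are attainable under $\epsilon$-DP.

## 3 Algorithm Development

A *price stage* finds a price with a small dual gap, and an *allocation stage* turns it into decisions. Each stage has its own noise level $\sigma>0$, and all noise draws are independent. The price stage takes as input a bound $X$ on $\|x^*\|$. Lemma 3 removes the need to know one.

### 3.1 Private Sweeps

In a sweep, the agents respond one at a time, in random order, to a moving price. Let $\zeta_i,\zeta'_t\in\mathbb R^m$ have density proportional to $e^{-\mu\|\zeta\|/\sigma}$, as in Chaudhuri et al. (2011). They have mean zero and second moment

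$$\nu^2=m(m+1)\sigma^2/\mu^2.$$

Put $c=1/200$, $\alpha=cK\mu/N$ and $q=1-1/1600$.

**Algorithm 1 (sweep at price $x$ with noise level $\sigma$).**

1. Each agent releases $w_i(x)-d_i+\zeta_i$. Let $z$ be the sum.
2. The root announces a uniformly random permutation $\pi$. Set $y_1=0$.
3. For $t=1,\dots,N$, agent $i=\pi_t$ sets $\hat w_i=w_i(x+y_t)$ and releases $\hat w_i-w_i(x)+\zeta'_t$. Set
$$y_{t+1}=y_t-\alpha\big(\hat w_i-w_i(x)+\zeta'_t+z/N\big).$$
4. Return $x^+=x+\frac1N\sum_{t=1}^Ny_{t+1}$. Agent $i$ keeps $\hat w_i$.

This is a noisy epoch of variance-reduced gradient descent (Johnson and Zhang, 2013) without replacement (Shamir, 2016). Dual updates in random order also appear in online allocation (Agrawal and Devanur, 2015).

If $\kappa\le\sqrt N$, the price stage consists of *repeated sweeps*. Let $T\ge0$ be the least integer with $q^TNX^2\le\sigma^2$. Start at $x=0$, and for $k=T,\dots,0$ replace $x$ by the output of a sweep with noise level $q^{-k/4}\sigma$. Early sweeps are very noisy and cost little privacy.

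### 3.2 Private Comparisons

For large $\kappa$, noisy gradients are wasteful. If only one agent reacts to the price, that agent absorbs the noise of all $N$ agents. We therefore release differences of dual *values*, whose sensitivity is governed by how far the agent's own response moves.

In a *comparison* of prices $x$ and $y$ with noise level $\sigma$, agent $i$ releases

$$f_i(y)-f_i(x)+\sigma S_i\xi_i,\qquad S_i=\|w_i(y)-w_i(x)\|+\sigma/\mu.\tag{5}$$

Here $\xi_i$ has density $\frac2\pi(1+\xi^2)^{-2}$, with mean $0$ and variance $1$. The scale $S_i$ is not transmitted. This is an instance of the smooth sensitivity method of Nissim et al. (2007), with Student noise as in Bun and Steinke (2019).

The sum of the releases is unbiased for $f(y)-f(x)$. By (4), its variance satisfies

$$\sigma^2\sum_iS_i^2\le\frac{8\sigma^2}\mu\big(G(x)+G(y)\big)+\frac{2N\sigma^4}{\mu^2}\le s\big(s+G(x)+G(y)\big),\qquad s=\frac{8\sqrt N\sigma^2}\mu.\tag{6}$$

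Gaps well above $s$ can thus be measured with small relative error, whatever the conditioning of $f$. This is the source of the rate $\sqrt N$.

If $\kappa>\sqrt N$, the price stage is an ellipsoid method driven by comparisons. It adapts the pyramid construction of Nemirovski and Yudin (1983) and Agarwal et al. (2013), and it uses shallow cuts (Grötschel et al., 1988). The following constants depend only on $m$:

$$r=\frac1{4m},\quad D=4m^{3/2},\quad a=\frac1{1+D^2},\quad\eta=\frac a{24},\quad\beta=\frac{\eta^2}{48D},$$

$$I=1+\lfloor32m^2\ln(28D^2)\rfloor,\quad J=\Big\lceil\frac4a\ln(3m)\Big\rceil,\quad Q=2mI(J+1).$$

Let $n$ be the least odd integer with $2^n\ge Q$. Put $s_k=4^ks$ and $\Delta_k=s_k/\beta$. Let $T\ge0$ be the least integer with $\Delta_T\ge2NX^2/\mu$, and increase $X$ until equality holds. Define the convex function

$$g(x)=G(x)+\frac{2N}\mu\max\{\|x\|-X,0\}^2.$$

The added term is public, so comparisons also estimate differences of $g$. An *estimate* at level $k$ is the median of $n+4k$ comparisons with noise level $2^k\sigma$.

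**Algorithm 2 (private ellipsoid search).** Start with the ellipsoid $\mathcal E=2X\mathbb B$ and $\bar x_{T+1}=0$. For $k=T,\dots,0$, carry out two steps.

1. Repeat the following at most $I$ times, writing $\mathcal E=x+A\mathbb B$ and $\varphi(z)=g(x+Az)-g(x)$.

   (a) Estimate $\varphi$ at the points $\pm r\mathbf e_j$. Let $2\tau$ be the largest estimate, attained at $y$. If $\tau\le2\Delta_k$, go to Step 2.

   (b) Repeat the following at most $J$ times. Extend $u=y/\|y\|$ to an orthonormal basis $u,u_2,\dots,u_m$. Estimate $\varphi$ at the *base points*
   $$p=(1-a)y\pm aD\|y\|u_j,\qquad j=2,\dots,m.$$
   If the estimate at some $p$ exceeds $\tau$, replace $y$ by $(1+a/4)p$. Otherwise (always, when $m=1$), leave loop (b) after setting
   $$\mathcal E\leftarrow\{x+Az:\ \|z\|^2+r(u^Tz+1)(u^Tz-2r)\le1\}.\tag{7}$$

2. Let $x_k$ be the center of $\mathcal E$. Measure $g(x_k)-g(\bar x_{k+1})$ by one comparison with noise level $2^k\sigma$. Set $\bar x_k=x_k$ if the result is negative, and $\bar x_k=\bar x_{k+1}$ otherwise.

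Return $\bar x_0$.

### 3.3 Allocation Stage

Given the final price $x$, there are two options.

- **Option 1.** Run one sweep at $x$ and keep its decisions $\hat w_i$.
- **Option 2.** Each agent releases $w_i(x)+\zeta_i$, and these vectors are forwarded to the root without summation. The decision $\hat{\mathbf w}$ is the Euclidean projection of their stack onto the feasible set of (1).

## 4 Convergence Analysis

### 4.1 Convergence of Dual Variables

**Lemma 1.** *For every problem in $\mathcal P_\infty$, a sweep at a fixed price $x$ satisfies*

$$\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2\le\frac{37G(x)}\mu+K\nu^2,\qquad\mathbb E\Big\|\sum_i\hat w_i-d\Big\|^2\le\frac{1600NG(x)}{K\mu}+36N\nu^2.\tag{8}$$

*For every problem in $\mathcal P_K$, it also satisfies*

$$\mathbb EG(x^+)\le qG(x)+101K\mu\nu^2.\tag{9}$$

*Proof.* See Appendix A.1. ∎

For Algorithm 2, assume $\|x^*\|\le X$, so that $g\ge0=g(x^*)$. Write $\mathcal L(\Delta)=\{g\le\Delta\}$. Call a level-$k$ estimate of $g(y)-g(x)$ *accurate* if its error is at most $4\sqrt{s_k(s_k+g(x)+g(y))}$.

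**Lemma 2.** *Consider one execution of (a)–(b) at level $k$ that starts with $\mathcal L(\Delta_k)\subseteq\mathcal E$ and uses only accurate estimates. One of the following holds.*

*i) It stops in (a), $g(x)\le5D\Delta_k$, and $g\le7D\Delta_k$ on $x+D^{-1}A\mathbb B$.*

*ii) It performs the cut (7). The new ellipsoid contains $\mathcal L(\Delta_k)$, and its volume is at most $e^{-1/(32m)}$ times the old one.*

*Proof.* See Appendix A.2. ∎

**Theorem 1.** *Suppose that $f$ has a minimizer with $\|x^*\|\le X$.*

*i) If $\kappa\le\sqrt N$, then on $\mathcal P_\kappa$ the repeated sweeps return a price with $\mathbb EG\le Cm^2\kappa\sigma^2/\mu$.*

*ii) On $\mathcal P_\infty$, Algorithm 2 returns a price with $\mathbb EG\le204D\Delta_0\le Cm^9\sqrt N\sigma^2/\mu$.*

*Proof.* i) Iterating (9) gives

$$\mathbb EG\le q^{T+1}G(0)+101K\mu\nu^2\sum_{k\ge0}q^{k/2}.\tag{10}$$

The first term is at most $\sigma^2/\mu$ by (3), and the series is at most $3200$.

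ii) *Accurate levels.* We claim that, as long as all estimates have been accurate, level $k$ starts with

$$\mathcal L(\Delta_k)\subseteq\mathcal E,\qquad\operatorname{vol}\mathcal E\le(28D^2)^m\operatorname{vol}\mathcal L(\Delta_k).\tag{11}$$

For $k=T$ this holds because $X\mathbb B\subseteq\mathcal L(\Delta_T)\subseteq2X\mathbb B$, by (3) and the definition of $g$.

Given (11), Lemma 2 allows at most $32m^2\ln(28D^2)<I$ cuts. The level therefore stops in (a), with

$$g(x_k)\le5D\Delta_k,\qquad\operatorname{vol}\mathcal E\le D^m\operatorname{vol}\mathcal L(7D\Delta_k).$$

Convexity gives $\mathcal L(t\Delta)-x^*\subseteq t(\mathcal L(\Delta)-x^*)$ for $t\ge1$. Since $7D\Delta_k=28D\Delta_{k-1}$, we obtain (11) at level $k-1$.

*Probability of failure.* Condition on the past. By (6), $g\ge G$ and Chebyshev's inequality, a single comparison misses the accuracy bound with probability at most $1/16$. The median of $n'=n+4k$ comparisons then misses it with probability at most $2^{n'}16^{-n'/2}=2^{-n'}$. Level $k$ uses at most $Q$ estimates, so it contains an inaccurate one with probability at most $16^{-k}$.

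Let $j\in\{0,\dots,T+1\}$ be the least index such that all estimates at levels $k\ge j$ are accurate. Then

$$\mathbb E\,8^j\le1+\sum_{l\ge1}8^l16^{1-l}=17.$$

*Selection.* Suppose the two prices in Step 2 have $g$-values $v$ and $v+h$, with $h>0$. By (6), the worse one is chosen with probability at most $s_k(s_k+2v+h)/h^2$. The expected excess over $v$ is therefore at most

$$s_k+\min\{h,(s_k+v)^2/h\}\le v+2s_k.$$

Step 1 never uses the results of Step 2. We may thus condition on all executions of Step 1 and let $E_k$ be the conditional mean of $g(\bar x_k)$. Then

$$E_k\le2\min\{g(x_k),E_{k+1}\}+2s_k,\qquad E_{T+1}=G(0).\tag{12}$$

Hence $E_j\le11D\Delta_j$. For $j=T+1$ this uses $G(0)\le\Delta_T$. Applying (12) at the levels below $j$ gives

$$E_0\le2^jE_j+\sum_{k<j}2^{k+1}s_k\le12D\,8^j\Delta_0.$$

Taking expectations gives the first bound. The second follows from $D/\beta\le Cm^9$. ∎

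The bound $X$ affects only the running time. Either price stage uses $O((N+Q)\log(2+NX/\sigma))$ exchanges, since the comparisons within an estimate can be sent together.

**Lemma 3.** *For any $\sigma_0>0$, a $(\delta/\sigma_0)$-DP preliminary stage can produce a random $X$ with which the bounds of Theorem 1 hold up to an added term $\sigma_0^2/\mu$, without any assumption on $\|x^*\|$.*

*Proof.* See Appendix A.3. ∎

### 4.2 Convergence of Primal Variables

**Theorem 2.** *Let the allocation stage start from a price with $\mathbb EG(x)\le\Gamma$. Both options give $\hat{\mathbf w}\in\mathcal W$. Option 1 satisfies (8) with $\Gamma$ in place of $G(x)$. Option 2 satisfies*

$$\sum_i\hat w_i=d,\qquad\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2\le2\Gamma/\mu+N\nu^2.$$

*Proof.* For Option 1, condition on $x$ and apply Lemma 1. For Option 2, the feasible set is closed and convex and contains $\mathbf w^*$, so projection does not increase the distance to $\mathbf w^*$. Before projection the mean-square distance is $\mathbb E\|\mathbf w(x)-\mathbf w^*\|^2+N\nu^2$. Now use (3). ∎

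## 5 Differential Privacy Analysis

**Lemma 4.** *If $\|\nabla F_i-\nabla F_i'\|\le t$ on $\mathcal W_i$, then for all $x,y$ we have $\|w_i(x)-w_i'(x)\|\le t/\mu$ and*

$$\big|[f_i(y)-f_i(x)]-[f_i'(y)-f_i'(x)]\big|\le t\big(\|w_i(y)-w_i(x)\|+t/\mu\big).$$

*Proof.* Write $w=w_i(x)$ and $w'=w_i'(x)$. The two optimality conditions and strong convexity give

$$\mu\|w-w'\|^2\le(\nabla F_i(w')-\nabla F_i'(w'))^T(w'-w)\le t\|w-w'\|.$$

The function $\phi=F_i'-F_i$ is $t$-Lipschitz on $\mathcal W_i$. Inserting each maximizer into the other maximization gives

$$-\phi(w)\le f_i'(x)-f_i(x)\le-\phi(w').$$

Thus $f_i'(x)-f_i(x)+\phi(w_i(x))\in[0,t^2/\mu]$ for every $x$. Subtract this relation at $x$ from the one at $y$. ∎

**Theorem 3.** *With noise level $\sigma$, and for every $X$, the procedures have at most the following privacy losses on $\mathcal P_\infty$.*

| Option 2 | One sweep | Repeated sweeps | One comparison | Algorithm 2 |
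|---|---|---|---|---|
| $\delta/\sigma$ | $3\delta/\sigma$ | $19200\,\delta/\sigma$ | $8\delta/\sigma$ | $16Q(n+5)\delta/\sigma$ |

*Proof.* Every queried price and every forwarded message is a function of the releases, the announced permutations and the unprotected data. By adaptive composition, it suffices to add up the losses of the releases of the agent whose cost changes, each at fixed prices.

By Lemma 4, $w_i(x)$ has sensitivity $\delta/\mu$, and a difference of two responses has sensitivity $2\delta/\mu$. The log-density of $\zeta$ is $(\mu/\sigma)$-Lipschitz. This gives the first two entries. The third follows from $\sum_kq^{k/4}\le6400$.

For a comparison, suppose first that the gradients differ by at most $t\le\sigma$. Up to a constant, the log-density of (5) at a point $v$ is

$$-\ln b-2\ln\big(1+(v-v_0)^2/b^2\big),\qquad v_0=f_i(y)-f_i(x),\quad b=\sigma S_i.$$

Its derivative in $v_0$ is at most $2/b$ in absolute value, and its derivative in $\ln b$ lies in $[-1,3]$. By Lemma 4, $v_0$ changes by at most $tS_i$. Also $S_i$ changes by at most $2t/\mu$ and is at least $\sigma/\mu$, so $\ln b$ changes by at most $2t/\sigma$. Changing first $v_0$ and then $b$ moves the log-density by at most $2t/\sigma+6t/\sigma$.

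For general $\delta$, divide the segment from $F_i$ to $F_i'$ into equal parts with $t\le\sigma$. All intermediate costs are $\mu$-strongly convex, and the losses add up to $8\delta/\sigma$.

Level $k$ of Algorithm 2 makes at most $Q(n+4k)+1$ comparisons, whether or not its estimates are accurate. The total loss is at most

$$\frac{8\delta}\sigma\sum_{k\ge0}2^{-k}\big(Q(n+4k)+1\big)\le16Q(n+5)\frac\delta\sigma.\qquad∎$$

We now combine the convergence and privacy results.

**Theorem 4.** *Let $\epsilon>0$ and $\kappa\in[1,\infty]$. Put $\Lambda=m^2$ if $\kappa\le\sqrt N$, and $\Lambda=m^{22}$ otherwise. There are $\epsilon$-DP algorithms $\mathcal R_1$ and $\mathcal R_2$ that terminate in finite time, return $\hat{\mathbf w}\in\mathcal W$, and satisfy*

$$\mathrm{Err}(\mathcal R_1)\le C\Lambda K\rho^2,\qquad\mathrm{Mis}(\mathcal R_1)\le C\Lambda N\rho^2,$$

$$\mathrm{Err}(\mathcal R_2)\le C(m^2N+\Lambda K)\rho^2,\qquad\mathrm{Mis}(\mathcal R_2)=0.$$

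*Proof.* We spend $\epsilon/3$ on each of three stages. First apply Lemma 3 with $\sigma_0=3\delta/\epsilon$.

If $\kappa\le\sqrt N$, run the repeated sweeps with $\sigma=57600\,\delta/\epsilon$. Otherwise run Algorithm 2 with $\sigma=48Q(n+5)\delta/\epsilon$. Since $Q(n+5)\le Cm^6\ln^3(2m)$, Theorem 1 gives $\mathbb EG\le C\Lambda K\mu\rho^2$ in both cases.

Finally run the allocation stage with $\sigma=9\delta/\epsilon$, so that $\nu^2\le162m^2\rho^2$. Option 1 gives $\mathcal R_1$ and Option 2 gives $\mathcal R_2$. Theorem 2 yields the bounds, and Theorem 3 yields $\epsilon$-DP. ∎

## 6 Tradeoff between Accuracy and Privacy

The lower bounds use the fact that independent inputs stay independent when one conditions on the communication. This fact also underlies lower bounds for private two-party computation and summation (McGregor et al., 2010; Chan et al., 2012). Our hard instances contain many agents whose response is hidden and barely reacts to the price, and a few agents who must compensate for them.

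**Theorem 5.** *Let $0<\epsilon\le m/4$ and $\kappa\in[1,\infty]$. On any network, every algorithm $\mathcal R$ that is $\epsilon$-DP on $\mathcal P_\kappa$ satisfies*

$$\mathrm{Err}(\mathcal R)\ge10^{-6}m^2K\rho^2,\qquad\mathrm{Err}(\mathcal R)+\mathrm{Mis}(\mathcal R)\ge10^{-6}m^2N\rho^2.$$

*Proof.* We may assume $\mathrm{Err}(\mathcal R)<\infty$. Take $\mathcal W_i=\mathbb R^m$ and $d_i=0$. Put

$$n_0=\Big\lfloor\frac m{4\epsilon}\Big\rfloor\ge\frac m{8\epsilon},\qquad\lambda=\frac{n_0\delta}{10\mu\sqrt m}\ge\frac{\sqrt m\,\rho}{80},$$

$$\psi(u)=\mu u+(K-1)\mu\max\{-4\lambda/K,\ \min\{u,4\lambda/K\}\}.$$

The slope of $\psi$ lies in $[\mu,K\mu]$, and $\psi(u)=K\mu u$ for $|u|\le4\lambda/K$.

Each *hidden* agent $i$ draws $\theta_i$ uniformly from $\{\pm1\}^m$, independently of everything else. Its cost has partial derivatives $\partial_lF_i(w)=\psi(w_l-\lambda\theta_{il})$. Since $|\psi(u-\lambda)-\psi(u+\lambda)|\le10\mu\lambda$, the gradients of any two such costs differ by at most $n_0\delta$. Their convex combinations connect them in $n_0$ adjacent steps within $\mathcal P_K\subseteq\mathcal P_\kappa$.

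*Conditional independence.* Let $U_i$ consist of agent $i$'s cost and seed. The $U_i$ are independent given $\mathcal O$. To see this, suppose they are independent given a $\sigma$-field $\mathcal F$, and let the next message $M$ be determined by $\mathcal F$ and $U_j$. For bounded functions $h_i$,

$$\mathbb E\Big[\prod_ih_i(U_i)\,\Big|\,\mathcal F,M\Big]=\mathbb E[h_j(U_j)\mid\mathcal F,M]\prod_{i\ne j}\mathbb E[h_i(U_i)\mid\mathcal F].$$

Independence therefore survives each message, and martingale convergence extends it to an infinite sequence.

*Remaining uncertainty.* Privacy along the $n_0$ steps gives $\mathbb P[\theta_i=\theta\mid\mathcal O]\le e^{m/4}2^{-m}$ almost surely, for every $\theta$. With $b=\mathbb E[\theta_i\mid\mathcal O]$, Jensen's inequality yields

$$\|b\|^2\le\ln\mathbb E[e^{b^T\theta_i}\mid\mathcal O]\le\frac m4+\sum_l\ln\cosh b_l\le\frac m4+\frac{\|b\|^2}2.$$

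Hence the variances $v_{il}=\operatorname{Var}(\theta_{il}\mid\mathcal O)\in[0,1]$ satisfy

$$\sum_lv_{il}\ge m/2.\tag{13}$$

*First bound.* Give $N_1=\lceil N/(2K)\rceil$ agents the fixed cost $\mu\|w\|^2/2$, and let the other $N_2\ge N/3$ agents be hidden. Put $H=N_1+N_2/K$, so that $\sqrt N\le N/K\le H\le2N/K$.

With $Z_l=\sum_i\theta_{il}$, the optimal price solves

$$N_1x_l^*/\mu+N_2\psi^{-1}(x_l^*)=-\lambda Z_l.$$

Each agent with the fixed cost therefore has optimal $l$th coordinate $x_l^*/\mu=-(\lambda/H)\chi(Z_l)$, where $\chi$ is increasing and $\chi(Z)=Z$ for $|Z|\le4H$. Given $\mathcal O$, that agent's decision is independent of the $\theta_i$. Thus

$$\mathrm{Err}(\mathcal R)\ge\frac{N_1\lambda^2}{H^2}\sum_l\mathbb E\operatorname{Var}(\chi(Z_l)\mid\mathcal O).\tag{14}$$

Let $Z_{il}=Z_l-\theta_{il}$ and $\chi_{il}=[\chi(Z_{il}+1)-\chi(Z_{il}-1)]/2\ge0$. By conditional independence,

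$$\operatorname{Cov}(\chi(Z_l),\theta_{il}\mid\mathcal O)=v_{il}\,\mathbb E[\chi_{il}\mid\mathcal O].$$

We have $\chi_{il}=1$ whenever $|Z_{il}|\le3\sqrt N$. Let $p_{il}=\mathbb P[|Z_{il}|>3\sqrt N\mid\mathcal O]$, so that $\mathbb Ep_{il}\le1/9$ by Chebyshev's inequality.

For fixed $l$, the conditionally centered $\theta_{il}$ are orthogonal. Bessel's inequality gives

$$\operatorname{Var}(\chi(Z_l)\mid\mathcal O)\ge\sum_iv_{il}(1-p_{il})^2\ge\sum_i(v_{il}-2p_{il}).$$

By (13), the sum in (14) is at least $N_2m(1/2-2/9)\ge N_2m/4$. Therefore

$$\mathrm{Err}(\mathcal R)\ge\frac N{2K}\cdot\frac{K^2\lambda^2}{4N^2}\cdot\frac{Nm}{12}=\frac{Km\lambda^2}{96}\ge10^{-6}m^2K\rho^2.$$

*Second bound.* Let all agents be hidden, now with $\psi(u)=\mu u$. The proof of (13) still applies, and $w_i^*=\lambda(\theta_i-\frac1N\sum_j\theta_j)$. By conditional independence,

$$\sum_i\operatorname{Var}(w_i^*\mid\mathcal O)=\lambda^2\Big(1-\frac1N\Big)\sum_{i,l}v_{il}\ge\frac{Nm\lambda^2}4.$$

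The decisions are conditionally independent as well, so

$$\sum_i\operatorname{Var}(\hat w_i\mid\mathcal O)=\operatorname{Var}\Big(\sum_i\hat w_i\,\Big|\,\mathcal O\Big)\le\mathbb E\Big[\Big\|\sum_i\hat w_i\Big\|^2\,\Big|\,\mathcal O\Big].$$

Finally,

$$\operatorname{Var}(w_i^*\mid\mathcal O)\le2\operatorname{Var}(\hat w_i\mid\mathcal O)+2\,\mathbb E[\|\hat w_i-w_i^*\|^2\mid\mathcal O].$$

Summing and taking expectations gives $\mathrm{Err}(\mathcal R)+\mathrm{Mis}(\mathcal R)\ge Nm\lambda^2/8\ge10^{-6}m^2N\rho^2$. ∎

**Corollary 1.** *Let $0<\epsilon\le m/4$ and $\kappa\in[1,\infty]$. Over $\epsilon$-DP algorithms, and up to factors depending only on $m$,*

$$\inf_{\mathcal R}\mathrm{Err}(\mathcal R)\asymp\min\{\kappa,\sqrt N\}\frac{m^2\delta^2}{\mu^2\epsilon^2},\qquad\inf_{\mathcal R:\ \mathrm{Mis}(\mathcal R)=0}\mathrm{Err}(\mathcal R)\asymp N\frac{m^2\delta^2}{\mu^2\epsilon^2}.$$

*Up to the same factors, the targets $\mathrm{Err}\le E$ and $\mathrm{Mis}\le V$ can be met together if and only if $E\ge m^2K\rho^2$ and $E+V\ge m^2N\rho^2$. If $\kappa\le\sqrt N$, all these factors are absolute constants.*

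*Proof.* Theorem 5 gives the lower bounds and necessity, and Theorem 4 gives the upper bounds. For sufficiency, use $\mathcal R_1$ if $V\ge E$ and $\mathcal R_2$ otherwise. ∎

**Remark 1.** The constraint violation noted by Huo et al. is not peculiar to DP-DGT. For fixed $m$ and $\epsilon\le m/4$, every $\epsilon$-DP algorithm with error $o(N\rho^2)$ has mismatch of order at least $N\rho^2$.

**Remark 2.** Theorem 5 needs independent seeds, as in the model of Huo et al. Noise that is secretly correlated across agents gives a different model, in which sums can be estimated more accurately (Pathegama et al., 2026).

## 7 Conclusion and Future Work

For a fixed number of resources and $\epsilon\le m/4$, we have determined the order of the best error and mismatch attainable in private DRA. The error grows linearly with the condition number until it saturates at $\sqrt N\rho^2$. Exact balance raises it to $N\rho^2$.

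For $\kappa>\sqrt N$, the dependence on $m$ is only located between $m^2$ and $m^{22}$. Our lower bounds do not cover $\epsilon>m/4$. The absolute constants are very large, and the algorithms aggregate exactly along spanning trees. It remains to reach the same rates with practical constants and a single mixing step per iteration.

## A Appendix

### A.1 Proof of Lemma 1

Write

$$\gamma=G(x),\quad\omega=K\mu\nu^2,\quad h(y)=G(x+y)/N,\quad b_i(y)=w_i(x+y)-w_i(x).$$

A bar denotes an average over agents. Let $Y=\max_{t\le N+1}\mathbb E\|y_t\|^2$, which is finite. The step size satisfies

$$\alpha\le\mu/2,\qquad N\alpha^2/\mu^2\le c^2,\qquad N\alpha^2\nu^2=c\alpha\omega.$$

By (2), each map $y\mapsto y-\alpha b_i(y)$ is nonexpansive. Also by (2), $\|b_i(y)-y/(2\mu)\|\le\|y\|/(2\mu)$, so $\|b_i(y)-b_j(y)\|\le\|y\|/\mu$.

**i) Effect of sampling without replacement.** We use an exchange argument in the manner of Jain et al. (2019) and Sherman et al. (2021). Suppose deterministic functions $\Psi_i$ satisfy

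$$|\Psi_i(y)-\Psi_i(y')|\le\|y-y'\|(\|y\|+\|y'\|+\ell)/\mu.$$

We claim that

$$\big|\mathbb E\Psi_{\pi_t}(y_t)-\mathbb E\bar\Psi(y_t)\big|\le\alpha(3Y+\ell^2)/\mu^2.\tag{15}$$

Since $\bar\Psi=\frac1N\sum_s\Psi_{\pi_s}$, it suffices to compare $\mathbb E\Psi_{\pi_s}(y_t)$ with $\mathbb E\Psi_{\pi_t}(y_t)$ for each $s$. For $s\ge t$ they are equal by symmetry.

For $s<t$, let $y'_t$ be the iterate obtained by swapping $\pi_s$ and $\pi_t$, keeping $z$ and $\zeta'_1,\dots,\zeta'_N$ fixed. Then $y_t'$ has the law of $y_t$, and $\mathbb E\Psi_{\pi_s}(y_t)=\mathbb E\Psi_{\pi_t}(y'_t)$. The two runs separate by at most $\alpha\|y_s\|/\mu$ at step $s$. They then apply the same nonexpansive maps, so $\|y_t-y_t'\|\le\alpha\|y_s\|/\mu$. By the Cauchy–Schwarz inequality, the two expectations differ by at most $\alpha(2Y+\ell\sqrt Y)/\mu^2$. This proves (15).

**ii) A descent inequality.** The update reads $y_{t+1}=y_t-\alpha(\nabla h(y_t)+e_t)$, where

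$$e_t=b_{\pi_t}(y_t)-\bar b(y_t)+\bar\zeta+\zeta_t',\qquad\mathbb E\|e_t\|^2\le2Y/\mu^2+2\nu^2.$$

Fix a deterministic $y^\circ$. Since $h$ is convex and $1/\mu$-smooth,

$$h(y_{t+1})-h(y^\circ)\le\nabla h(y_t)^T(y_{t+1}-y^\circ)+\|y_{t+1}-y_t\|^2/(2\mu).$$

Substitute $\nabla h(y_t)=(y_t-y_{t+1})/\alpha-e_t$. Using $\alpha\le\mu/2$ and

$$2\alpha e_t^T(y_t-y_{t+1})\le\tfrac12\|y_t-y_{t+1}\|^2+2\alpha^2\|e_t\|^2,$$

we obtain

$$2\alpha\big(h(y_{t+1})-h(y^\circ)\big)\le\|y_t-y^\circ\|^2-\|y_{t+1}-y^\circ\|^2-2\alpha e_t^T(y_t-y^\circ)+2\alpha^2\|e_t\|^2.$$

Apply (15) with $\Psi_i(y)=b_i(y)^T(y-y^\circ)$ and $\ell=\|y^\circ\|$. The noise $\zeta_t'$ is centered and independent of $y_t$, while $\bar\zeta$ is centered with second moment $\nu^2/N$. Hence

$$|\mathbb E\,e_t^T(y_t-y^\circ)|\le\alpha(3Y+\|y^\circ\|^2)/\mu^2+\sqrt{Y\nu^2/N}.$$

Summing over $t\le j$, for any $j\le N$, gives

$$\mathbb E\|y_{j+1}-y^\circ\|^2+2\alpha\sum_{t\le j}\big(\mathbb Eh(y_{t+1})-h(y^\circ)\big)\le(1+2c^2)\|y^\circ\|^2+10c^2Y+2\sqrt{c\alpha\omega Y}+4c\alpha\omega.\tag{16}$$

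For $y^\circ=0$ the right side is at most $Y/2+8c\alpha\omega$. Recall that $h\ge0$ and $h(0)=\gamma/N$. Maximizing over $j$, and then taking $j=N$, yields

$$Y\le4\alpha(\gamma+4c\omega),\qquad\sum_{t=1}^N\mathbb Eh(y_{t+1})\le2(\gamma+4c\omega).\tag{17}$$

**iii) Proof of (8).** Apply (15) with $\Psi_i=\mu\|b_i\|^2$ and $\ell=0$. Together with (4) and (17), this gives

$$\mathbb E\|\hat{\mathbf w}-\mathbf w(x)\|^2\le\frac4\mu\Big(\gamma+\sum_{t=1}^N\mathbb Eh(y_t)\Big)+\frac{3N\alpha Y}{\mu^3}\le\frac{16\gamma+32c\omega+12c^2(\gamma+4c\omega)}\mu.$$

By (3), $\|\hat{\mathbf w}-\mathbf w^*\|^2\le2\|\hat{\mathbf w}-\mathbf w(x)\|^2+4\gamma/\mu$. The first bound follows.

Adding up the updates gives

$$\sum_i\hat w_i-d=-\frac{y_{N+1}}\alpha-\sum_i\zeta_i-\sum_t\zeta_t'.$$

Its second moment is at most $2Y/\alpha^2+4N\nu^2$, and (17) gives the second bound.

**iv) Proof of (9).** On $\mathcal P_K$, strong convexity gives $\|x-x^*\|^2\le2K\mu\gamma/N=2\alpha\gamma/c$. Take $y^\circ=\frac c2(x^*-x)$. Then $\|y^\circ\|^2\le c\alpha\gamma/2$ and $Nh(y^\circ)\le(1-c/2)\gamma$.

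By convexity, $G(x^+)\le\sum_th(y_{t+1})$. Use (16) with $j=N$, the inequality $2\sqrt{c\alpha\omega Y}\le c^2Y+\alpha\omega/c$, and (17). The result is

$$\mathbb EG(x^+)\le\Big(1-\frac c4+22c^2+\frac{c^3}2\Big)\gamma+\Big(\frac1{2c}+2c+88c^3\Big)\omega.$$

For $c=1/200$ this implies (9). ∎

### A.2 Proof of Lemma 2

Write $\Delta=\Delta_k$ and $M=\max_{j,\pm}\varphi(\pm r\mathbf e_j)$. Since $\varphi$ is convex and $\varphi(0)=0$, we have $|\varphi(\pm r\mathbf e_j)|\le M$ and

$$\varphi(z)\le DM\|z\|\quad\text{for }\|z\|\le1/D.\tag{18}$$

Write $x^*=x+Az^*$ with $\|z^*\|\le1$. Convexity along the line through $0$ and $z^*$ gives

$$g(x)=-\varphi(z^*)\le D\varphi(-z^*/D)\le DM.$$

Hence $g(x)+g(x+Az)\le2DM+|\varphi(z)|$. An accurate estimate $\hat\varphi(z)$ therefore satisfies

$$|\hat\varphi(z)-\varphi(z)|\le4\sqrt{3D\beta}\,\max\{\Delta,M,|\varphi(z)|\}=\eta\max\{\Delta,M,|\varphi(z)|\}.\tag{19}$$

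In particular, $|2\tau-M|\le\eta\max\{\Delta,M\}$. Note that $\eta<1/400$.

**i) The stopping case.** If $\tau\le2\Delta$, then $M\le5\Delta$ and $g(x)\le5D\Delta$. By (18), $g\le(D+1)M\le7D\Delta$ on $x+D^{-1}A\mathbb B$.

**ii) Loop (b) reaches a cut.** If $\tau>2\Delta$, then $M>\Delta$ and $0.4M\le\tau\le0.6M$. By (19),

$$\hat\varphi(p)\le\tau\ \Rightarrow\ \varphi(p)\le\tau+\eta M,\qquad\hat\varphi(p)>\tau\ \Rightarrow\ \varphi(p)\ge\tau-\eta M\ge M/3.$$

We claim that $\varphi(y)\ge\tau+\eta M$ throughout the loop. Initially $\varphi(y)\ge2\tau-\eta M$, which suffices. After a replacement, convexity gives

$$\varphi\big((1+a/4)p\big)\ge(1+a/4)\varphi(p)\ge\tau-\eta M+aM/12=\tau+\eta M.$$

Since $aD^2=1-a$, every base point has $\|p\|^2=(1-a)\|y\|^2$. A replacement thus multiplies $\|y\|$ by at most $1-a/4$. Initially $\|y\|=r$, while (18) and $\varphi(y)\ge0.4M$ force $\|y\|\ge0.4/D$. There are therefore at most $(4/a)\ln(2.5\sqrt m)<J$ replacements, and a cut occurs.

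**iii) The cut retains $\mathcal L(\Delta)$.** Take $z\in\mathbb B$ with $u^Tz\ge2r$. Write $z-y=tu+v$ with $v\perp u$. Then $t\ge r$ and $\|v\|\le1$. Consider

$$\bar p=y-\frac{a\|y\|}t(z-y)=(1-a)y-\frac{a\|y\|}tv.$$

In the basis $u_2,\dots,u_m$, the last term has $\ell_1$-norm at most $a\|y\|\sqrt m/r=aD\|y\|$. For $m\ge2$, $\bar p$ thus lies in the convex hull of the base points, and $\varphi(\bar p)\le\tau+\eta M\le\varphi(y)$. For $m=1$ we have $\bar p=(1-a)y$, and again $\varphi(\bar p)\le\varphi(y)$.

The point $y$ lies strictly between $\bar p$ and $z$, so $\varphi(z)\ge\varphi(y)\ge\tau>\Delta$. Hence $x+Az\notin\mathcal L(\Delta)$.

Every point of $\mathcal L(\Delta)$ therefore has $\|z\|\le1$ and $-1\le u^Tz\le2r$, so it satisfies the inequality in (7).

**iv) Volume.** Completing the square in $u^Tz$ shows that (7) is an ellipsoid. The square of the ratio of the new volume to the old is

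$$\frac1{1+r}\Big(1+2r^2+\frac{r^2(1-2r)^2}{4(1+r)}\Big)^m\le\exp\Big(\frac{9mr^2}4-r+\frac{r^2}2\Big)\le e^{-r/4}.$$

The ratio itself is at most $e^{-1/(32m)}$. ∎

### A.3 Proof of Lemma 3

The agents send the unprotected data $\mathcal W_i$ and $d_i$ to the root. Let $\mathcal V$ be the linear span of $\sum_i\mathcal W_i-d$. The function $f$ depends only on the projection of $x$ onto $\mathcal V$, so we may take $x^*\in\mathcal V$. If $\mathcal V=\{0\}$, any $X$ works.

Otherwise let $v_1,v_2,\dots$ be an orthonormal basis of $\mathcal V$. By Assumption 1, $d$ lies in the relative interior of $\sum_i\mathcal W_i$. The root can thus choose $\varrho>0$ and a finite set $\mathcal U\subset\mathcal W$ containing allocations with totals $d$ and $d\pm\varrho v_j$ for all $j$. Put

$$B_i=\max_{\mathbf u\in\mathcal U}\|\nabla F_i(u_i)\|,\qquad B=\sum_iB_i.$$

Strong convexity gives $F(\mathbf u)-\inf F\le B^2/(2\mu)$ for $\mathbf u\in\mathcal U$. Also,

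$$-F(\mathbf w^*)=f(x^*)\ge x^{*T}\Big(\sum_iu_i-d\Big)-F(\mathbf u),\qquad G(0)=F(\mathbf w^*)-\min_{\mathcal W}F.$$

It follows that

$$\|x^*\|\le\frac{\sqrt m\,B^2}{2\mu\varrho},\qquad G(0)\le\frac{B^2}{2\mu}.\tag{20}$$

Each $B_i$ has sensitivity $\delta$. Agent $i$ releases it with Laplace noise of scale $\sigma_0$, which is $(\delta/\sigma_0)$-DP. Let $\hat B$ be the sum of the releases, and set

$$\bar B=\max\{2|\hat B|,B_0\},\qquad X=\frac{\sqrt m\,\bar B^2}{2\mu\varrho},$$

where $B_0>0$ is chosen below. On the event $\bar B\ge B$, Theorem 1 applies conditionally on $X$.

The proofs of (10) and (12) do not use $\|x^*\|\le X$. For any $X$, (10) bounds the expected gap of the repeated sweeps by $G(0)+CK\mu\nu^2$. Likewise, (12) bounds that of Algorithm 2 by $8^{T+1}(G(0)+\Delta_0)$, where $4^T\le\max\{1,8NX^2/(\mu\Delta_0)\}$.

On the event $\bar B<B$, we have $X\le\sqrt m\,B^2/(2\mu\varrho)$. Together with (20), this bounds the conditional expected gap by $P(B)$, for a polynomial $P$ whose coefficients depend only on unprotected data.

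That event is impossible if $B\le B_0$. Otherwise it requires $|\hat B-B|>B/2$, which has probability at most $Ne^{-B/(2N\sigma_0)}$. Choose $B_0$ so that

$$P(b)\,Ne^{-b/(2N\sigma_0)}\le\sigma_0^2/\mu\qquad\text{for all }b\ge B_0.$$

This choice uses no cost function, and the event then adds at most $\sigma_0^2/\mu$ to the expected gap. ∎
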